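# When Can the Small Eigenvalues of a Kernel Matrix Be Discarded?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ill-conditioned kernel matrix is usually handled by discarding its eigenvalues below a threshold $\tau$, or by adding $\tau$ to its diagonal. We ask whether the resulting increase in mean squared prediction error tends to zero with $\tau$, uniformly over the number and positions of the sampling sites. For the Matérn covariance with smoothness $\nu$ in $d$ dimensions, it does so if and only if $\nu+d/2\le 3/2$. In the critical case, which includes the exponential covariance in the plane, the worst-case increase has exact order $1/\log(1/\tau)$. In three or more dimensions, uniform convergence fails for every continuous isotropic covariance. For all $\nu$ and $d$, we also find the exact order of the accuracy that must be given up to keep the absolute sum of the weights below a given level. The upper bounds rest on an inequality for compositions in Sobolev spaces of order between $1$ and $3/2$, where no maximum principle is available.

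## 1. Introduction

Kriging predicts a spatial process by a weighted sum of $n$ observations. The weight vector $\boldsymbol\alpha(s)$ solves a linear system involving the covariance, or kernel, matrix $V_n$. Zhang (2023) showed that $V_n$ becomes ill-conditioned as the sites fill a bounded region, and compared two remedies. *Pseudo-kriging* discards the small eigenvalues and inverts the others. The *perturbation approach* adds a small multiple of the identity. Zhang's Theorem 2 bounds the error added by pseudo-kriging by $\|\boldsymbol\alpha(s)\|_2^2$ times the largest discarded eigenvalue. The norm was often at most one in experiments, but no general bound was given. It is therefore natural to ask whether a small eigenvalue is, by itself, evidence that the corresponding principal component is of little use for prediction.

Existing results depend on the geometry of the design. Schaback (1995) bounded the smallest eigenvalue from below through the separation of the sites. De Marchi and Schaback (2010) and Hangelbroek et al. (2010) bounded the weights for quasi-uniform designs. Wendland and Rieger (2005) bounded the total error of the perturbed interpolant through the fill distance, which does not control its excess over exact kriging on a general design. Spectral truncation and ridge regularization have been compared for noisy regression (Dhillon et al., 2013; Dicker et al., 2017; Amini, 2021) and for kriging with redundant sites (Mohammadi et al., 2016). It is also familiar that two close observations of a differentiable process reveal a derivative; see, for example, Stein (2011).

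We make no assumption on the design. The answer turns out to be governed by $m=\nu+d/2$, the Sobolev order of the reproducing kernel Hilbert space, and the threshold is $m=3/2$. Thus arbitrarily small eigenvalues can carry a fixed amount of predictive information even for a very rough process.

The main difficulty lies in the upper bounds. For $m\le1$ the squared norm of the space is a Dirichlet form, and the Stroock–Varopoulos inequality (Varopoulos, 1985) applies. This structure is lost for $m>1$. The map $f\mapsto|f|$ remains bounded for $m<3/2$ (Bourdaud and Meyer, 1991; Oswald, 1992), but it can increase the norm (Musina and Nazarov, 2019). For differential operators of order greater than two, the related $L^p$ contraction property fails for every $p\ne2$ (Langer and Maz'ya, 1999). We prove a substitute for the Stroock–Varopoulos inequality for $1<m\le3/2$ by counting crossings of pairs of levels.

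Section 2 states the main theorem. Section 3 gives the residual bound behind it, and Section 4 applies that bound to optimal prediction with bounded weights. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Worst-Case Loss of Pseudo-Kriging

Let $Y$ be a mean-zero process on $\mathbb R^d$ with a continuous, strictly positive definite covariance $K$ satisfying $K(s,s)=1$. Let $D\subset\mathbb R^d$ have nonempty interior. A *design* is any finite set of distinct sites $s_1,\dots,s_n\in D$. Write $\mathbf Y=(Y(s_i))$, $V_n=(K(s_i,s_j))$, $\mathbf k=(K(s,s_i))$ and $\boldsymbol\alpha=V_n^{-1}\mathbf k$. Let $\lambda_{n,i}$ and $\mathbf u_i$ be the eigenvalues and orthonormal eigenvectors of $V_n$. Positive constants $c$ and $C$ never depend on the design or on $s$, and $\asymp$ denotes equality up to such constants.

For weights $\mathbf w$ with residual $\mathbf r=\mathbf k-V_n\mathbf w$, define
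$$
\operatorname{loss}(\mathbf w)=E(Y(s)-\mathbf w'\mathbf Y)^2-E(Y(s)-\boldsymbol\alpha'\mathbf Y)^2=\mathbf r'V_n^{-1}\mathbf r. \tag{1}
$$
The pseudo-kriging and perturbed weights at level $\tau>0$ are
$$
\tilde{\mathbf w}=\sum_{\lambda_{n,i}>\tau}\lambda_{n,i}^{-1}\mathbf u_i\mathbf u_i'\mathbf k,\qquad \mathbf w^*=(V_n+\tau I_n)^{-1}\mathbf k .
$$
As in Dhillon et al. (2013), a termwise comparison gives
$$
\operatorname{loss}(\tilde{\mathbf w})=\sum_{\lambda_{n,i}\le\tau}\frac{(\mathbf u_i'\mathbf k)^2}{\lambda_{n,i}}
\le4\sum_{i}\frac{\tau^2}{(\lambda_{n,i}+\tau)^2}\frac{(\mathbf u_i'\mathbf k)^2}{\lambda_{n,i}}=4\operatorname{loss}(\mathbf w^*). \tag{2}
$$
Both losses are at most one. Let $\mathcal E(\tau)$ and $\mathcal E^*(\tau)$ be their respective suprema over all $n$, all designs and all $s\in D$.

The Matérn covariance has spectral density proportional to $(\vartheta^{-2}+\|\omega\|^2)^{-m}$, where $\vartheta$ is the range and $m=\nu+d/2$. The exponential covariance is the case $\nu=1/2$.

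**Theorem 1.** *For the Matérn covariance, the following statements hold as $\tau\to0$, and they also hold with $\mathcal E^*$ in place of $\mathcal E$.*

*(a) If $m>3/2$, then $\mathcal E(\tau)\asymp1$.*

*(b) If $m=3/2$, that is, $(d,\nu)=(2,1/2)$ or $(1,1)$, then*
$$\mathcal E(\tau)\asymp\frac1{\log(1/\tau)}.$$

*(c) If $d=1$ and $\nu<1$, then $\mathcal E(\tau)\asymp\tau^{\min\{1,(1-\nu)/\nu\}}$.*

*(d) If $d=2$ and $\nu<1/2$, then*
$$c\,\tau^{\min\{1,(1-2\nu)/(2\nu)\}}\le\mathcal E(\tau)\le C\,\tau^{(1-2\nu)/(1+2\nu)}.$$

*In particular, $\mathcal E(\tau)\to0$ if and only if $m\le3/2$. The constants in the upper bounds depend only on $\nu$ and $d$.*

The unfavourable designs consist of paired sites on two close parallel hyperplanes, such as two neighbouring transects in the plane. The differences within pairs have small variance, so they are discarded. Together, however, they estimate a normal derivative averaged along the hyperplane. That average has finite variance when $m>3/2$, even if $Y$ is not differentiable. The construction is not specific to the Matérn family.

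**Theorem 2.** *Let $K$ be isotropic with spectral measure $F$, and suppose $K(x,y)$ is continuously differentiable for $x\neq y$. Put*
$$
G(\epsilon)=\int\min(1,\epsilon^2\|\omega\|^2)\,F(d\omega),\qquad
I(\epsilon)=\int\frac{\min(\epsilon^{-2},\|\omega\|^2)}{(1+\|\omega\|)^{d-1}}\,F(d\omega).
$$
*There is a ball $B\subset D$ such that, for every sufficiently small $\epsilon>0$, some design satisfies*
$$
\operatorname{loss}(\tilde{\mathbf w})\ge c/I(\epsilon)\qquad\text{for all }s\in B\text{ and all }\tau\ge CG(\epsilon).
$$
*If $d\ge3$, the differentiability assumption holds automatically and $\inf_{\tau>0}\mathcal E(\tau)>0$.*

The ball does not depend on $\epsilon$. Hence, for bounded $D$, parts (a) and (b) of Theorem 1 also hold for the loss integrated over $D$.

These results also settle whether the norm in Zhang's bound must stay bounded. Since $\operatorname{loss}(\tilde{\mathbf w})\le\tau\|\boldsymbol\alpha\|_2^2$, it is unbounded over designs for every isotropic covariance when $d\ge3$. For the Matérn family it is also unbounded when $d=2$ and $\nu>1/4$, and when $d=1$ and $\nu>1/2$.

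The threshold itself depends only on the decay of the spectrum.

**Corollary 1.** *Let $D$ be compact and let $K$ be as in Theorem 2, with a spectral density bounded above and below by positive multiples of $(1+\|\omega\|^2)^{-m}$. Then each of $\mathcal E(\tau)$ and $\mathcal E^*(\tau)$ tends to zero if and only if $m\le3/2$.*

## 3. Residuals and Prediction Loss

For an ill-conditioned system, a small residual ordinarily says little: (1) gives only $\operatorname{loss}(\mathbf w)\le\|\mathbf r\|_2^2/\min_i\lambda_{n,i}$. The next theorem removes both the smallest eigenvalue and the sample size from this bound. It requires a sign condition, which holds for the perturbed weights because their residual is $\tau\mathbf w^*$.

**Theorem 3.** *Let $K$ be Matérn with $m\le3/2$, and let $0<\delta\le1/2$. Suppose that $w_ir_i\ge0$ and $|r_i|\le\delta$ for all $i$. Then*
$$
\operatorname{loss}(\mathbf w)+\mathbf w'\mathbf r\le
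\begin{cases}
C\delta^{\min(1,\,3-2m)}, & m<3/2,\\
C/\log(1/\delta), & m=3/2,
\end{cases}
$$
*where $C$ depends only on $\nu$ and $d$.*

The proof compresses the range of the function $K(s,\cdot)-\sum_iw_iK(s_i,\cdot)$ while leaving values in $[-\delta,\delta]$ unchanged. This produces an interpolant of the residuals with small norm. The operation acts on values rather than locations, which is why the design does not enter.

The same argument gives a stability property of the fitted values.

**Corollary 2.** *Let $K$ be Matérn with $1<m<3/2$. For every design, every $\tau>0$ and every $\mathbf y\in\mathbb R^n$,*
$$
\|V_n(V_n+\tau I_n)^{-1}\mathbf y\|_p\le\|\mathbf y\|_p\qquad\text{whenever}\quad 2m-1\le p\le\frac{2m-1}{2m-2}.
$$

## 4. Optimal Stable Prediction

One might hope to avoid the slow rates of Theorem 1 by regularizing differently. Errors of size $\delta$ in the observations can change $\mathbf w'\mathbf Y$ by as much as $\delta\|\mathbf w\|_1$, so we consider the best predictor with a prescribed amplification factor.

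**Optimality criterion.** Minimize $E(Y(s)-\mathbf w'\mathbf Y)^2$ subject to $\|\mathbf w\|_1\le\Lambda$.

This is the lasso constraint of Tibshirani (1996), applied to the kriging weights. Let $\mathcal S(\Lambda)$ be the supremum, over all designs and all $s\in D$, of the loss of the solution. Its order can be found in every case.

**Theorem 4.** *For the Matérn covariance, as $\Lambda\to\infty$,*
$$
\mathcal S(\Lambda)\asymp
\begin{cases}
\Lambda^{-(3-2m)/(2m-2)}, & 1<m<3/2,\\
1/\log\Lambda, & m=3/2,\\
1, & m>3/2.
\end{cases}
$$
*If $m\le1$, then $\mathcal S(\Lambda)=0$ for all sufficiently large $\Lambda$.*

Consider the exponential covariance, and suppose we want to come within $\varepsilon$ of the kriging variance on every design. On the line, a bounded amplification factor suffices. In the plane, the required factor lies between $e^{c/\varepsilon}$ and $e^{C/\varepsilon}$. In three dimensions, no finite factor suffices once $\varepsilon$ is small.

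## 5. Concluding Remarks

Whether a small eigenvalue may safely be ignored depends on the dimension as well as the smoothness. For Matérn covariances with $m\le3/2$, a threshold can be chosen without looking at the design. For $m>3/2$ it cannot, and Theorem 4 shows that other linear predictors with bounded absolute weight sum face the same obstruction.

These are worst-case statements. The designs in Theorem 2 are far from evenly spread, and for the planar exponential covariance they have of order $1/\{\tau\log(1/\tau)\}$ sites. They do not contradict the good behaviour on regular grids reported by Zhang (2023).

We have not determined the exact exponent in Theorem 1(d). We also do not know whether the rate in Theorem 1(b) extends to every covariance with $m=3/2$ in Corollary 1, since our proof uses the exact Matérn norm.

## 6. Appendix

Theorem 1 depends on Theorems 2 and 3, so we prove those first.

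Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$ on $\mathbb R^d$. Then $|f(x)|\le\|f\|_K$, and $\mathbf r'V_n^{-1}\mathbf r$ is the smallest squared norm of a function taking the values $r_i$ at the sites. Put $f_{\mathbf w}=K(s,\cdot)-\sum_iw_iK(s_i,\cdot)$. Then $f_{\mathbf w}(s_i)=r_i$ and
$$
E(Y(s)-\mathbf w'\mathbf Y)^2=\|f_{\mathbf w}\|_K^2=f_{\mathbf w}(s)-\mathbf w'\mathbf r .
$$
If $\mathbf w'\mathbf r\ge0$, it follows that
$$
\|f_{\mathbf w}\|_K^2+\mathbf w'\mathbf r=f_{\mathbf w}(s)\le\|f_{\mathbf w}\|_K\le1. \tag{3}
$$

We prove the Matérn upper bounds for $D=\mathbb R^d$, so we may rescale to $\vartheta=1$. Then $\mathcal H$ is the Sobolev space $H^m(\mathbb R^d)$, with
$$
\langle f,g\rangle_K=c\int(1+\|\omega\|^2)^m\hat f\,\overline{\hat g}\,d\omega
$$
(Wendland, 2005, Theorem 10.12).

**Lemma 1.** *Let $f\in C_c^\infty(\mathbb R)$ be real, let $p\ge0$ be a bounded, continuous, symmetric function on $\mathbb R^2$, and let $j(h)=e^{-\lambda h}$ with $\lambda>0$. Then*
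$$
\begin{aligned}
&\iint p(f(x),f(y))\,f'(x)f'(y)\,j(|x-y|)\,dx\,dy\\
&\quad\le\int f'(x)^2\int_{\mathbb R}j(|h|)\int_0^1p\big(f(x)-\theta hf'(x),\,f(x)+(1-\theta)hf'(x)\big)\,d\theta\,dh\,dx .
\end{aligned}
$$

**Proof.** By Sard's theorem, almost every real number is a nonzero regular value of $f$, and such a value has finitely many preimages. The area formula, applied in each variable, shows that the left side equals $\iint p(a,b)N(a,b)\,da\,db$, where
$$
N(a,b)=\sum_{f(x)=a}\ \sum_{f(y)=b}\operatorname{sgn}f'(x)\operatorname{sgn}f'(y)\,j(|x-y|).
$$
Fix such values $a<b$. The sets $\{f<a\}$ and $\{f>b\}$ are finite unions of intervals and have disjoint closures. Integrating over each pair of component intervals gives
$$
N(a,b)=\int_{\{f<a\}}\int_{\{f>b\}}j''(|x-y|)\,dy\,dx .
$$

Call a component $(x_0,x_1)$ of $\{a<f<b\}$ a *crossing* if $\{f(x_0),f(x_1)\}=\{a,b\}$. Every pair $x,y$ in the last integral is separated by a crossing, and each unordered pair occurs at most once. Since $j''\ge0$,
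$$
N(a,b)\le\sum_{\text{crossings}}\int_{-\infty}^{x_0}\int_{x_1}^\infty j''(y-x)\,dy\,dx=\sum_{\text{crossings}}j(x_1-x_0).
$$

The function $J(v)=v\,j(1/v)$, with $J(0)=0$, is nonnegative, increasing and convex on $[0,\infty)$. On a crossing, $\int|f'|\ge b-a$. Jensen's inequality therefore gives
$$
\int_{x_0}^{x_1}J\Big(\frac{|f'|}{b-a}\Big)dx\ge(x_1-x_0)\,J\Big(\frac1{x_1-x_0}\Big)=j(x_1-x_0).
$$
By symmetry, for almost every $(a,b)$,
$$
N(a,b)\le\int_{\{x:\ f(x)\text{ lies between }a\text{ and }b\}}J\Big(\frac{|f'(x)|}{|b-a|}\Big)dx .
$$

Multiply by $p(a,b)$ and integrate first in $(a,b)$. For fixed $x$ with $f'(x)\neq0$, substitute
$$a=f(x)-\theta hf'(x),\qquad b=f(x)+(1-\theta)hf'(x),$$
where $0<\theta<1$ and $h\in\mathbb R$. The absolute Jacobian is $|h|f'(x)^2$, and $|h|J(1/|h|)=j(|h|)$. This gives the right side. ∎

When $1<m\le3/2$, put $\beta=2m-2\in(0,1]$. For functions of one variable, define
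$$
\mathcal L\phi(t)=\int_0^\infty\frac{2\phi(t)-\phi(t+h)-\phi(t-h)}{h^{1+\beta}}\,dh,\qquad
\Gamma\phi(t)=\int_{\mathbb R}\frac{(\phi(t+h)-\phi(t))^2}{|h|^{1+\beta}}\,dh .
$$
The operator $\mathcal L$ has Fourier multiplier $c_\beta|\omega|^\beta$, with $c_\beta>0$ and $c_1=\pi$.

**Lemma 2.** *Let $K$ be Matérn with $m\le3/2$. Let $\phi$ and $\xi$ be smooth real functions on $\mathbb R$, bounded together with each of their derivatives, and let $\Phi$ and $\Xi$ be their primitives vanishing at zero. Suppose that $\xi\ge\phi^2$ on $\mathbb R$. If $m>1$, suppose also that*
$$
\mathcal L\xi\ge2\phi\,\mathcal L\phi+\Gamma\phi\qquad\text{on }[-R,R]. \tag{4}
$$
*Then, whenever $\|f\|_K\le R$, the compositions $\Phi(f)$ and $\Xi(f)$ lie in $\mathcal H$ and*
$$
\|\Phi(f)\|_K^2\le\langle f,\Xi(f)\rangle_K. \tag{5}
$$

**Proof.** *Step 1: reduction to smooth functions.* Composition with a smooth function vanishing at zero maps bounded subsets of $H^m\cap L^\infty$ into bounded subsets of $H^m$ (Bahouri et al., 2011, Theorem 2.87). Choose $f_k\in C_c^\infty$ with $\|f_k\|_K\le R$ and $f_k\to f$ in $\mathcal H$. The sequences $\Phi(f_k)$ and $\Xi(f_k)$ are bounded in $\mathcal H$ and converge pointwise, hence weakly. The right side of (5) therefore converges, and the left side is weakly lower semicontinuous. So we may assume $f\in C_c^\infty$ and $|f|\le R$.

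*Step 2: the Dirichlet part.* If $m\le1$, put $\psi(z)=(1+z)^m$. Otherwise put
$$
\psi(z)=(1+z)^m-z^m=m\int_0^1(t+z)^{m-1}dt .
$$
In both cases $\psi$ is a Bernstein function. Thus $\psi(z)=a_0+a_1z+\int(1-e^{-tz})\mu(dt)$, with $a_0,a_1\ge0$ and $\mu$ a nonnegative measure (Schilling et al., 2010, Theorem 3.2). The bilinear form with multiplier $\psi(\|\omega\|^2)$ is consequently proportional to
$$
a_0\int fg+a_1\int\nabla f\cdot\nabla g+\iint(f(x)-f(y))(g(x)-g(y))M(x-y)\,dx\,dy,
$$
where $M\ge0$ is a mixture of Gaussian densities. Since $\phi^2\le\xi$, the Cauchy–Schwarz inequality gives
$$(\Phi(a)-\Phi(b))^2\le(a-b)(\Xi(a)-\Xi(b)).$$
Hence each of the three terms satisfies (5). This completes the case $m\le1$.

It remains to treat the multiplier $\|\omega\|^{2m}$ when $m>1$. This multiplier is proportional to the average of $|\omega\cdot e|^{2m}$ over unit vectors $e$. The form with multiplier $|\omega\cdot e|^{2m}$ is an integral of one-dimensional forms over the lines parallel to $e$. It therefore suffices to consider $f\in C_c^\infty(\mathbb R)$.

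*Step 3: the one-dimensional form.* Define
$$
B_j(f,g)=\tfrac12\iint(f'(x)-f'(y))(g'(x)-g'(y))\,j(|x-y|)\,dx\,dy .
$$
For $j(h)=h^{-1-\beta}$, this is a positive multiple of the form with multiplier $|\omega|^{2m}$. Put
$$
p(a,b)=\tfrac12(\xi(a)+\xi(b))-\phi(a)\phi(b)\ge0,
$$
$$
q(t,h)=p(t,t)-\int_0^1p(t-\theta h,\,t+(1-\theta)h)\,d\theta .
$$
For $j(h)=e^{-\lambda h}$, expanding the products and applying Lemma 1 gives
$$
\begin{aligned}
&B_j(f,\Xi(f))-B_j(\Phi(f),\Phi(f))\\
&\quad=\iint\big[p(f(x),f(x))f'(x)^2-p(f(x),f(y))f'(x)f'(y)\big]j(|x-y|)\,dx\,dy\\
&\quad\ge\iint f'(x)^2\,q(f(x),hf'(x))\,j(|h|)\,dh\,dx .
\end{aligned} \tag{6}
$$

Because $p$ is symmetric, $q$ is even in $h$, and so $|q(t,h)|\le C\min(1,h^2)$. Integrate the first and last members of (6) against $\lambda^\beta d\lambda$ on $(0,\infty)$. These integrals converge absolutely. For $j(h)=h^{-1-\beta}$ we obtain
$$
B_j(f,\Xi(f))-B_j(\Phi(f),\Phi(f))\ge\int|f'(x)|^{2+\beta}\,W(f(x))\,dx,
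$$
where $W(t)=\int_{\mathbb R}q(t,h)|h|^{-1-\beta}dh$.

To bound $W$, write $A_1=\phi(t)-\phi(t-\theta h)$ and $A_2=\phi(t)-\phi(t+(1-\theta)h)$. Then
$$
\begin{aligned}
\phi(t)^2-\phi(t-\theta h)\phi(t+(1-\theta)h)&=\phi(t)(A_1+A_2)-A_1A_2\\
&\le\phi(t)(A_1+A_2)+\tfrac12(A_1^2+A_2^2).
\end{aligned}
$$
Integrate in $\theta$ and then in $h$, using $\int_0^1\theta^\beta d\theta=1/(1+\beta)$. This yields
$$
(1+\beta)W\ge\mathcal L\xi-2\phi\,\mathcal L\phi-\Gamma\phi .
$$
By (4), $W\ge0$ on the range of $f$. ∎

**Lemma 3.** *Let $m\le3/2$ and $0<\delta\le1/2$. There are functions $\phi$ and $\xi$ satisfying the assumptions of Lemma 2 with $R=1$, such that $\phi=1$ on $[-\delta,\delta]$ and*
$$
\Xi(1)\le\begin{cases}C\delta^{\min(1,\,3-2m)}, & m<3/2,\\ C/\log(1/\delta), & m=3/2.\end{cases}
$$

**Proof.** Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$.

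*Case $m\le1$.* Take $\phi(t)=\chi(t/\delta)$ and $\xi=\phi^2$. Then $\Xi(1)\le2\delta$.

*Case $1<m<3/2$.* Let $\eta(t)=(1+t^2)^{-(1+\beta)/2}$, and let
$$
\xi_0(t)=\int|t-y|^{\beta-1}\eta(y)\,dy \tag{7}
$$
be its Riesz potential. This function is positive and smooth, and it is bounded together with each derivative. The Fourier transform of $|t|^{\beta-1}$ is $c|\omega|^{-\beta}$, so $\mathcal L\xi_0=c\eta$. Since $\eta$ is integrable, $\int_0^T\xi_0\le CT^\beta$.

Because $\chi$ has compact support, $2\chi\mathcal L\chi+\Gamma\chi\le C\eta$ and $\chi^2\le C\xi_0$. Take $\phi(t)=\chi(t/\delta)$ and $\xi(t)=A\xi_0(t/\delta)$, with $A$ a sufficiently large constant. Both sides of (4) scale by $\delta^{-\beta}$, so (4) holds on $\mathbb R$. Finally, $\Xi(1)\le C\delta^{1-\beta}=C\delta^{3-2m}$.

*Case $m=3/2$.* Put $L=\log(1/\delta)$, $P_\rho(t)=\rho/(\rho^2+t^2)$ and
$$
\phi(t)=\frac1L\int_\delta^1\chi(t/\rho)\,\frac{d\rho}\rho .
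$$
Then $0\le\phi\le1$, $\phi=1$ on $[-\delta,\delta]$, and
$$
|\phi'(t)|=\frac{|\chi(t/\delta)-\chi(t)|}{L|t|}\le\frac2{L(\delta+|t|)}.
$$
Write $T=\delta+|t|$. Since $\phi$ is even and $|y-t|\ge\big||y|-|t|\big|$,
$$
\Gamma\phi(t)\le\frac8{L^2}\int_0^\infty\frac{\log^2(z/T)}{(z-T)^2}\,dz=\frac{C}{L^2T}.
$$
For $|t|\le1$ we also have
$$
\int_\delta^1P_\rho(t)\frac{d\rho}{\rho}\ge\int_\delta^1\frac{d\rho}{(\rho+|t|)^2}\ge\frac1{4T}.
$$

The function $\mathcal L\chi$ is even and bounded, is $O(t^{-2})$ at infinity, and has integral zero. Hence $Z(t)=\int_0^t\mathcal L\chi$ satisfies $|Z(t)|\le C|t|/(1+t^2)$. It follows that
$$
|\mathcal L\phi(t)|=\frac{|Z(t/\delta)-Z(t)|}{L|t|}\le\frac CL\big(P_\delta(t)+P_1(t)\big).
$$
Let $\mu$ be the measure on $[\delta,1]$ consisting of $d\rho/(L\rho)$ together with a unit mass at each endpoint. Its total mass is three. The preceding estimates give
$$
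2\phi\,\mathcal L\phi+\Gamma\phi\le\frac CL\int P_\rho\,\mu(d\rho)\qquad\text{on }[-1,1]. \tag{8}
$$

For $0<\rho\le1$, define
$$
\ell_\rho(t)=\frac12\log\frac{16+t^2}{\rho^2+t^2}=\int_0^\infty\cos(\omega t)\,\frac{e^{-\rho\omega}-e^{-4\omega}}{\omega}\,d\omega .
$$
Then $\ell_\rho\ge0$ and $\mathcal L\ell_\rho=\pi(P_\rho-P_4)$. On $[-1,1]$ we have $P_1\ge1/2\ge2P_4$, and therefore $\mathcal L(\ell_\rho+\ell_1)\ge\pi P_\rho$. Take
$$
\xi=\frac AL\int(\ell_\rho+\ell_1)\,\mu(d\rho).
$$
By (8), condition (4) holds for a sufficiently large constant $A\ge5$. Moreover,
$$
\ell_\delta(t)=\int_\delta^4\frac{\rho^2}{\rho^2+t^2}\frac{d\rho}\rho\ge\frac{L\phi(t)}5,
$$
so $\xi\ge\phi\ge\phi^2$ on $\mathbb R$. Finally, $\int_0^1\ell_\rho(t)\,dt$ is bounded uniformly in $\rho$, which gives $\Xi(1)\le C/L$. ∎

**Proof of Theorem 3.** Take $\phi$ and $\xi$ from Lemma 3, and put $f=f_{\mathbf w}$. By (3), $\|f\|_K\le1$ and $f(s)\le1$. Since $\Phi(t)=t$ on $[-\delta,\delta]$, the function $\Phi(f)$ takes the values $r_i$ at the sites. By (1), Lemma 2 and the reproducing property,
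$$
\operatorname{loss}(\mathbf w)\le\|\Phi(f)\|_K^2\le\langle f,\Xi(f)\rangle_K=\Xi(f(s))-\sum_iw_i\,\Xi(r_i).
$$
We have $\xi\ge1$ on $[-\delta,\delta]$ and $w_ir_i\ge0$, so $w_i\Xi(r_i)\ge w_ir_i$. Also, $\Xi$ is nondecreasing. Hence $\operatorname{loss}(\mathbf w)+\mathbf w'\mathbf r\le\Xi(1)$. ∎

**Proof of Theorem 2.** Write $K(x,y)=\kappa(\|x-y\|)$, and assume that the origin is an interior point of $D$. Since $\kappa(r)<\kappa(0)$ for $r>0$, we can choose $r_0$ such that $g_0=-\kappa'(r_0)>0$ and the ball of radius $2r_0$ about the origin lies in $D$.

Write $x=(z,x_d)$ with $z\in\mathbb R^{d-1}$. By continuity there is $\rho\in(0,r_0/4)$ such that
$$
|\partial K(s,x)/\partial x_d-g_0|\le g_0/4
$$
whenever $\|z\|\le\rho$, $|x_d|\le\rho$, and $s$ lies in the ball $B$ of radius $\rho$ about $(0,r_0)$.

For $\epsilon<\rho$, take the $2N$ sites $(z_i,\pm\epsilon)$, with $\|z_i\|\le\rho$. Let $\mathbf v$ have entry $\pm1$ at $(z_i,\pm\epsilon)$. Let $\mathbf k_o$ be the odd part of $\mathbf k$ under the reflection $x_d\mapsto-x_d$. Then
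$$
\|\mathbf k_o-\epsilon g_0\mathbf v\|_\infty\le\epsilon g_0/4. \tag{9}
$$

Writing $\omega=(\zeta,\omega_d)$, we have
$$
\mathbf v'V_n\mathbf v=4\int\sin^2(\epsilon\omega_d)\Big|\sum_{l=1}^Ne^{i\zeta\cdot z_l}\Big|^2F(d\omega).
$$
If $d\ge2$, draw the $z_l$ independently from a fixed smooth density supported in $\|z\|\le\rho$, with characteristic function $\varphi$. They are almost surely distinct, and the expected squared modulus above is at most $N+N^2|\varphi(\zeta)|^2$. Since $\varphi$ decays rapidly, the average of $|\varphi(\zeta)|^2$ over the sphere $\|\omega\|=r$ is at most $C(1+r)^{1-d}$. By isotropy, some realization therefore satisfies
$$
\mathbf v'V_n\mathbf v\le CN\big(G(\epsilon)+N\epsilon^2I(\epsilon)\big).
$$
Choose $N=\lceil G(\epsilon)/(\epsilon^2I(\epsilon))\rceil$. If $d=1$, this gives $N=1$ and the same estimate holds directly. Since $\epsilon^2I(\epsilon)\le G(\epsilon)$, we obtain
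$$\mathbf v'V_n\mathbf v\le\tau_0\|\mathbf v\|_2^2/4,\qquad\text{where }\tau_0=CG(\epsilon).$$

Let $\Pi$ project onto the eigenspaces with eigenvalues at most $\tau_0$. Then $\|\mathbf v-\Pi\mathbf v\|_2^2\le\|\mathbf v\|_2^2/4$, so $\|\Pi\mathbf v\|_2\ge\frac34\|\mathbf v\|_2$. The reflection commutes with $V_n$, and hence with $\Pi$. By (9),
$$
\|\Pi\mathbf k\|_2\ge\|\Pi\mathbf k_o\|_2\ge\tfrac12\epsilon g_0\|\mathbf v\|_2 .
$$
For every $\tau\ge\tau_0$, equation (2) now gives
$$
\operatorname{loss}(\tilde{\mathbf w})\ge\frac{\|\Pi\mathbf k\|_2^2}{\tau_0}\ge\frac{g_0^2N\epsilon^2}{2\tau_0}\ge\frac c{I(\epsilon)}.
$$

If $d\ge3$, then $\kappa$ is a covariance in $\mathbb R^3$ and hence a probability mixture of the functions $\sin(rt)/(rt)$ (Schoenberg, 1938). Their derivatives in $r$ are bounded by $2/r$, so $\kappa$ is continuously differentiable on $(0,\infty)$. In addition, $I(\epsilon)\le1$ and $G(\epsilon)\to0$. This proves the last assertion. ∎

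**Proof of Theorem 1.** By (2), it suffices to bound $\mathcal E^*$ from above and $\mathcal E$ from below. The upper bound in (a) is immediate.

Let $m\le3/2$ and $\tau\le1/4$. For $\mathbf w^*$ we have $\mathbf r=\tau\mathbf w^*$. Put $\delta=\max_i|r_i|$, which we may assume is positive. By (3),
$$\delta^2/\tau\le\mathbf r'\mathbf w^*\le1,$$
so $\delta\le\sqrt\tau\le1/2$. If $m=3/2$, Theorem 3 gives the upper bound in (b). If $m<3/2$, put $\gamma=\min(1,3-2m)$. Theorem 3 gives $\delta^2/\tau\le C\delta^\gamma$, and therefore
$$
\operatorname{loss}(\mathbf w^*)\le C\delta^\gamma\le C\tau^{\gamma/(2-\gamma)}.
$$
These are the upper bounds in (c) and (d).

For the lower bounds, polar coordinates give
$$
I(\epsilon)\le C\int_0^\infty\frac{\min(\epsilon^{-2},r^2)}{(1+r)^{2m}}\,dr\le
\begin{cases}C, & m>3/2,\\ C\log(1/\epsilon), & m=3/2,\\ C\epsilon^{2m-3}, & m<3/2.\end{cases}
$$
Also $G(\epsilon)\to0$ for every $\nu$, with $G(\epsilon)\le C\epsilon^{2\nu}$ for $\nu<1$ and $G(\epsilon)\le C\epsilon$ for $\nu=1$. Theorem 2 yields the lower bounds in (a) and (b). For $m<3/2$ it yields $\mathcal E(\tau)\ge c\tau^{(3-2m)/(2\nu)}$.

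Finally, take two sites with $1-K(s_1,s_2)=\tau$ and let $s=s_1$. The loss is $\tau/2$, so $\mathcal E(\tau)\ge\tau/2$. This completes (c) and (d). ∎

**Proof of Theorem 4.** *Upper bounds.* The bound for $m>3/2$ is immediate. Otherwise, let $\mathbf w$ minimize
$$E(Y(s)-\mathbf w'\mathbf Y)^2+2\delta\|\mathbf w\|_1.$$
The optimality conditions are $|r_i|\le\delta$ and $w_ir_i=\delta|w_i|$. Theorem 3 therefore bounds both $\operatorname{loss}(\mathbf w)$ and $\delta\|\mathbf w\|_1$.

If $m\le1$, then $\|\mathbf w\|_1\le C$, and letting $\delta\to0$ gives $\|\boldsymbol\alpha\|_1\le C$. If $1<m<3/2$, then $\|\mathbf w\|_1\le C\delta^{2-2m}$ and $\operatorname{loss}(\mathbf w)\le C\delta^{3-2m}$; choose $\delta$ so that the first bound equals $\Lambda$. If $m=3/2$, take $\delta=1/\Lambda$, so that $\|\mathbf w\|_1\le\Lambda$ by (3).

*Lower bounds.* For any $\mathbf w$ with $\|\mathbf w\|_1\le\Lambda$,
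$$
\operatorname{loss}(\mathbf w)\ge\sum_{\lambda_{n,i}\le\tau}\lambda_{n,i}(\mathbf u_i'\boldsymbol\alpha-\mathbf u_i'\mathbf w)^2\ge\tfrac12\operatorname{loss}(\tilde{\mathbf w})-\tau\Lambda^2 .
$$
Thus $\mathcal S(\Lambda)\ge\mathcal E(\tau)/2-\tau\Lambda^2$, and we apply Theorem 1. For $m>3/2$, let $\tau\to0$. For $m=3/2$, take $\tau=\Lambda^{-3}$. For $d=1$ and $1/2<\nu<1$, take $\tau$ to be a small multiple of $\Lambda^{-2\nu/(2\nu-1)}$.

The remaining case is $d=2$ and $\nu<1/2$. Use the paired design from the proof of Theorem 2, now with $z_i=i\epsilon$ for $1\le i\le N=\lfloor\rho/\epsilon\rfloor$. The Matérn covariance satisfies $|\kappa'(r)|\le Cr^{2\nu-1}$. Hence
$$
\Big|\kappa(|z_i-z_l|)-\kappa\Big(\sqrt{|z_i-z_l|^2+4\epsilon^2}\Big)\Big|\le C\epsilon^{2\nu}(1+|i-l|)^{2\nu-2}.
$$
Summing over $l$ gives $\|V_n\mathbf v\|_\infty\le C\epsilon^{2\nu}$, and so $\mathbf v'V_n\mathbf v\le C\epsilon^{2\nu-1}$. By (9), $\mathbf v'\mathbf k\ge c$. Therefore $\mathbf v'\mathbf r\ge c-C\epsilon^{2\nu}\Lambda$.

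Choose $\epsilon^{2\nu}$ to be a small multiple of $1/\Lambda$. By the Cauchy–Schwarz inequality,
$$
\operatorname{loss}(\mathbf w)\ge\frac{(\mathbf v'\mathbf r)^2}{\mathbf v'V_n\mathbf v}\ge c\epsilon^{1-2\nu}\ge c\Lambda^{-(1-2\nu)/(2\nu)},
$$
which is the stated order. ∎

**Proof of Corollary 1.** If $m>3/2$, then $I(\epsilon)$ is bounded and Theorem 2 applies.

Let $m\le3/2$, and let $K_0$ be the Matérn covariance of order $m$. Its norm is equivalent to that of $K$. Take $\tau_k\to0$, designs $X_k$ and targets $t_k\in D$. Let $f_k$ be the function $f_{\mathbf w^*}$ for the $k$th problem. By (3), $\|f_k\|_K^2\le f_k(t_k)\le1$ and $|f_k|\le\sqrt{\tau_k}$ on $X_k$.

Pass to a subsequence along which $t_k\to t$ and $f_k\to f$ weakly. By equicontinuity, the convergence is also uniform on $D$. Hence $\|f\|_K^2\le f(t)$ and $\max_{X_k}|f|\to0$.

Let $g_k$ be the $K_0$-kriging interpolant of $f$ on $X_k$. Compare its weights with those of Theorem 4, applied to $K_0$ on $\mathbb R^d$. For every $x$ and $\Lambda$,
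$$
|g_k(x)|\le\Lambda\max_{X_k}|f|+\mathcal S(\Lambda)^{1/2}\|f\|_{K_0}.
$$
Thus $g_k\to0$ pointwise. Since $g_k$ is an orthogonal projection of $f$, it converges weakly to zero and $\|g_k\|_{K_0}^2=\langle f,g_k\rangle_{K_0}\to0$.

The function $f-g_k$ vanishes on $X_k$. The kriging variance under $K$ at $t_k$ is therefore at least
$$
2(f-g_k)(t_k)-\|f-g_k\|_K^2\longrightarrow2f(t)-\|f\|_K^2\ge f(t).
$$
The perturbed predictor has mean squared error at most $f_k(t_k)$, which tends to $f(t)$. Its loss thus tends to zero along the subsequence. As the original sequence was arbitrary, $\mathcal E^*(\tau)\to0$, and (2) gives $\mathcal E(\tau)\to0$. ∎

**Proof of Corollary 2.** Put $\mathbf a=(V_n+\tau I_n)^{-1}\mathbf y$, $\hat{\mathbf y}=V_n\mathbf a$ and $f=\sum_ia_iK(s_i,\cdot)$. Apply Lemma 2 with $\phi=0$ and $\xi(t)=\delta^{\beta-1}\xi_0(t/\delta)$, where $\xi_0$ is given by (7). Condition (4) holds on all of $\mathbb R$, so $\sum_ia_i\Xi(\hat y_i)\ge0$.

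As $\delta\to0$, dominated convergence gives $\Xi(t)\to c\operatorname{sgn}(t)|t|^\beta$. Since $\mathbf y=\hat{\mathbf y}+\tau\mathbf a$, we obtain
$$
\sum_i|\hat y_i|^{1+\beta}\le\sum_iy_i\operatorname{sgn}(\hat y_i)|\hat y_i|^\beta .
$$
Hölder's inequality proves the claim for $p=1+\beta=2m-1$. The matrix is symmetric, so duality gives the conjugate exponent. The Riesz–Thorin theorem gives the exponents in between. ∎
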